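# The Price of Modularity in Contraction Theory: Sharp Bounds and the Optimality of Modular Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular neural control constrains each subsystem separately and relies on the coupling to keep the combination stable. We determine how conservative this is. For a linear coupling of $n$ subsystems, we compare the self-feedback rate required by the best modular contraction metric with the rate that is actually necessary. The worst-case ratio is $\Theta(\log n)$ when every subsystem has dimension at least two, and $\Theta(n)$ when the subsystems are scalar. It is bounded by a constant on graphs of bounded degree. We also prove that no efficient method does essentially better. For scalar subsystems, achieving the ratio $n^{1-\delta}$ is NP-hard. For planar subsystems, achieving $(\log n)^{1-\delta}$ would give randomized quasi-polynomial algorithms for NP.

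## I. Introduction

A stability guarantee for reinforcement learning has to cover every policy that the learner may try. Song, Slotine and Pham [1] approach this through modularity. They choose coordinates in which the subsystems form a hierarchical or a feedback combination. Stable self-feedbacks then suffice, and these are enforced by constraints on the input gradients of the control networks. They leave the general existence of such coordinates open, and they list the loss of optimality caused by prescribing the coupling as a limitation.

The modular argument applies to any coupling if the self-feedbacks are strong enough to dominate what remains after rescaling the subsystems. However, each increase in the required self-feedback removes policies from the search. This raises two questions. How much of the requirement is unnecessary? Could another method, such as a learned certificate, require much less?

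We answer both questions for linear couplings of nonlinear subsystems. The table gives the ratio of the required rate to the necessary rate.

| Subsystems | Modular metric, every coupling | Modular metric, worst coupling | Out of reach of efficient methods |
|---|---|---|---|
| Scalar | $\le 2(n-1)$ | $\Omega(n)$ | $n^{1-\delta}$ |
| Dimension $\ge2$ | $O(\log n)$ | $\Omega(\log n)$ | $(\log n)^{1-\delta}$ |

The last column holds under the complexity assumptions stated in Section II-D.

### A. Technical Contributions

The first contribution is a quantitative converse to the combination properties of contraction theory. If a coupling preserves stability for all subsystems of a given rate, then a modular metric proves stability at a controlled multiple of that rate. The multiple is independent of the coupling strengths and does not grow with the subsystem dimensions.

The second contribution is a construction that encodes quadratic equations in a coupling. The modular metric sees only their semidefinite relaxation, while the dynamics are sensitive to the rank of the solution. This one construction gives both lower bounds and both hardness results.

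### B. Related work

*1) Contraction theory and modularity.* Hierarchical and feedback combinations are developed in [2], [3], and applied to recurrent networks in [4]. Norms assembled from subsystem norms give further sufficient conditions [5]. Diagonal certificates are known to be exact for special structures, such as cyclic couplings [6], and recent matrix inequalities for neural networks are tight for symmetric weights [7]. Ofir and Margaliot [8] study the norms whose matrix measures behave well under diagonal perturbations. These works do not bound the loss for a general coupling.

*2) Robust control.* Constant scalings are exact against time-varying operators with arbitrary memory [9], and can be arbitrarily conservative against constant complex perturbations [10]. Our subsystems vary in time but have a fixed state space, so neither result applies. Switched stability is known to be computationally hard [11]. Here the hardness factors nearly match the guarantee of a specific certificate.

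*3) Techniques.* The converse uses the extremal norm of Rota and Strang [12], the duality of Barker, Berman and Plemmons [14], and the Grothendieck inequality for graphs [15]. Passing from a lattice norm to a Euclidean one by Grothendieck's inequality is an idea of Krivine [17]. Penalizing the distance to linear functions on a Gaussian space, and replicating variables to remove a diagonal, are ideas from lower bounds for quadratic programming [15], [16]. The new ingredient in our construction is fast negative feedback that imposes equations on time averages.

### C. Paper organization

1. Dynamic decomposition: definitions and main theorems.
2. Signal composition: the construction.
3. For nonlinear couplings.
4. Implementation and limitations.
5. Example 1: couplings that attain the bounds.
6. Example 2: couplings that encode satisfiability.
7. Concluding remarks.
8. Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\operatorname{sym}B=(B+B^T)/2$. The letters $c,C$ denote positive absolute constants.

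## II. Dynamic decomposition

### A. Subsystems and couplings

Consider $n\ge2$ subsystems with states $z_i\in\mathbb R^{d_i}$:

$$\dot z_i=f_i(z_i,t)+\sum_j W_{ij}z_j. \tag{1}$$

A *coupling* is a block matrix $W$ with $W_{ii}=0$. Its graph joins $i$ and $j$ if $W_{ij}$ or $W_{ji}$ is nonzero. Each $f_i$ is piecewise continuous in $t$ and continuously differentiable in $z_i$, with bounded Jacobian. It has *rate $\alpha$* if

$$\operatorname{sym}\frac{\partial f_i}{\partial z_i}\preceq-\alpha I$$

everywhere. Constant subsystem metrics can be absorbed into the coordinates.

For a scalar subsystem $f_i=\Lambda_{ii}z_i+R_{ii}\pi^i(z_i,t)$, this is the gradient constraint $\Lambda_{ii}+R_{ii}\,\partial\pi^i/\partial z_i\le-\alpha$, of the type used in [1]. In higher dimensions we use the symmetric part rather than the pointwise eigenvalues considered in [1], since the latter do not by themselves imply contraction.

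We call (1) *stable* if it is incrementally exponentially stable. This means that, for some $\kappa,\beta>0$, all pairs of solutions satisfy

$$|z(t)-z'(t)|\le\kappa e^{-\beta t}|z(0)-z'(0)|.$$

### B. Two thresholds

The *necessary rate* is

$$\alpha_*(W)=\inf\{\alpha:\ \text{(1) is stable for all subsystems of rate }\alpha\}.$$

The constants $\kappa,\beta$, and any proof of stability, may depend on the subsystems. The *modular rate* is

$$\alpha_{\rm mod}(W)=\inf_{\Theta}\lambda_{\max}\big(\operatorname{sym}(\Theta W\Theta^{-1})\big),\qquad \Theta=\operatorname{diag}(\theta_iI_{d_i}),\quad\theta_i>0.$$

If $\alpha>\alpha_{\rm mod}$, then (1) contracts in some metric $\Theta^2$. Also, $W$ has trace zero, so $W-\alpha I$ can be Hurwitz only for $\alpha>0$. Hence

$$0\le\alpha_*\le\alpha_{\rm mod}.$$

Both rates vanish for hierarchical and for skew-symmetric couplings, and both are positively homogeneous in $W$.

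The restriction to constant block scalings loses nothing among Riemannian metrics that are chosen before the policy.

**Proposition (proof in Appendix A).** *Suppose that a $C^1$ metric $P(z,t)$, bounded and uniformly positive definite, satisfies the contraction inequality $\dot P+2\operatorname{sym}(P(W+\partial f/\partial z))\preceq0$ for all subsystems of rate $\alpha$. Then $\alpha\ge\alpha_{\rm mod}(W)$.*

### C. From stability to a modular metric

**Converse Theorem (proof in Appendix C).** *Let the graph of the coupling $W$ have maximum degree $\Delta$ and chromatic number $\chi\ge2$.*

1. *For arbitrary dimensions, $\alpha_{\rm mod}(W)\le2\Delta\,\alpha_*(W)$.*
2. *If every $d_i\ge2$, then $\alpha_{\rm mod}(W)\le C(\log\chi)\,\alpha_*(W)$. For bipartite graphs the factor can be taken to be Grothendieck's constant $K_G<1.783$.*

### D. Sharpness and optimality

**Sharpness Theorem (proof in Section VI).** *For every $n\ge2$ and all dimensions $d_i$, some coupling satisfies*
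$$\alpha_{\rm mod}\ge c(\log n)\,\alpha_*>0.$$
*If every $d_i=1$, some coupling satisfies $\alpha_{\rm mod}\ge cn\,\alpha_*>0$.*

**Optimality Theorem (proof in Section VII).** *Fix $\delta\in(0,1)$, and let the input be a rational coupling.*

1. *For scalar subsystems, it is NP-hard to distinguish $\alpha_*\ge1$ from $\alpha_*\le n^{-(1-\delta)}$.*
2. *For planar subsystems, no polynomial-time algorithm distinguishes $\alpha_*\ge1$ from $\alpha_*\le(\log n)^{-(1-\delta)}$, unless every problem in NP has a bounded-error randomized algorithm running in time $2^{(\log s)^{O(1)}}$ on inputs of size $s$.*

## III. Signal composition

A *test* is a list of $q$ pairs $a_\ell,b_\ell\in\{0,\pm1\}^k$. It represents the equations $(a_\ell^T\gamma)(b_\ell^T\gamma)=0$ for a latent signal $\gamma\in\mathbb R^k$. A matrix $X$ is *$\eta$-feasible* if

$$X\succeq0,\qquad\operatorname{tr}X=1,\qquad|a_\ell^TXb_\ell|\le\eta\quad\text{for all }\ell.$$

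Unit solutions of the equations correspond to $0$-feasible matrices of rank one.

Fix a test, a tolerance $\eta\in(0,1]$, and a matrix $V\in\mathbb R^{p\times k}$ with

$$|\gamma|\le|V\gamma|\le2|\gamma|\quad\text{for all }\gamma. \tag{2}$$

Put $\sigma=1/(2kq)$ and $M=\lceil500k^2q^2/\eta\rceil^2$. Choose an integer $L\ge2M$ and put $K=200ML^2$.

The latent signal is written into $p+2q$ channels by

$$U\gamma=\big(V\gamma,\ \sigma a_1^T\gamma,\ \sigma b_1^T\gamma,\ \dots,\ \sigma a_q^T\gamma,\ \sigma b_q^T\gamma\big).$$

Thus $|\gamma|^2\le|U\gamma|^2\le5|\gamma|^2$. The first $p$ channels are the *reference channels*. The others form pairs $(\ell,\ell')$.

Let $\Pi_U$ be the orthogonal projection onto the range of $U$, and set

$$E=I-M(I-\Pi_U).$$

Let $S$ be the skew-symmetric matrix with $(Sm)_\ell=m_{\ell'}$ and $(Sm)_{\ell'}=-m_\ell$ on each pair, and with zero rows on the reference channels.

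Each channel $g$ is carried by a group of $L$ subsystems, so $n=(p+2q)L$. Their dimensions are arbitrary, and only their first coordinates $x_{i,1}$ are coupled. Define

$$(Hx)_g=L^{-1/2}\sum_{i\in g}x_{i,1},\qquad W^0=H^T(KS+E)H.$$

Note that $HH^T=I$. The coupling $W$ is $W^0$ with its diagonal blocks deleted. If $V$ is rational, then $W$ is rational and is computable in time polynomial in its dimension and the size of the data.

For an integer $2\le R\le k$, call $V$ *$R$-spread* if it satisfies (2) and

$$\sum_{g=1}^p\max_{j\le R}(V\gamma_j)_g^2\ \ge\ c_0(\log R)\min_{j\ne l}|\gamma_j-\gamma_l|^2 \tag{3}$$

for all $\gamma_1,\dots,\gamma_R$. Appendix D fixes the absolute constant $c_0$ and samples such a rational matrix with $p=O(k^2)$.

**Composition Theorem (proof in Appendix E).** *The coupling $W$ has the following properties.*

- *(a) If a $0$-feasible matrix exists, then $\alpha_{\rm mod}(W)\ge1/2$.*
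- *(b) If a $0$-feasible matrix of rank one exists, then $\alpha_*(W)\ge1/2$.*
- *(c) If the subsystems are scalar and no $\eta$-feasible matrix has rank one, then $\alpha_*(W)\le2M/L$.*
- *(d) If $V$ is $R$-spread and every $\eta$-feasible matrix has $\|X\|\le1/(2R)$, then $\alpha_*(W)\le2M/L+C/\log R$.*

Intuitively, a displacement can grow only while its channels stay near the range of $U$. Each fast pair moves energy between two groups at a rate proportional to $(a_\ell^T\gamma)(b_\ell^T\gamma)$. Since the energy is bounded, this product must nearly average to zero over a short window.

Scalar reference subsystems cannot change during that window without losing energy, so a single $\gamma$ must pass the test. Higher-dimensional subsystems can rotate and present several values of $\gamma$ in turn. By (3), presenting $R$ separated values costs a factor $\log R$ in energy.

## IV. For nonlinear couplings

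Replace $Wz$ in (1) by a $C^1$ map $w(z)$ whose Jacobian is bounded and has zero diagonal blocks. Define $\alpha_*(w)$ as before, and put

$$\alpha_{\rm mod}(w)=\inf_\Theta\sup_z\lambda_{\max}\big(\operatorname{sym}(\Theta\,Dw(z)\,\Theta^{-1})\big).$$

The graph now joins $i$ and $j$ if they interact at some state. The bound $\alpha_{\rm mod}\le2\Delta\,\alpha_*$ remains valid (Appendix C-3). The worst-case ratio for scalar subsystems is therefore $\Theta(n)$ for nonlinear couplings as well.

## V. Implementation and limitations

### A. Implementation

The modular rate is found by bisection on $\alpha$ in the linear matrix inequality

$$\operatorname{sym}(PW)\preceq\alpha P,\qquad P=\operatorname{diag}(p_iI_{d_i})\succ0.$$

Hierarchical scaling reduces the problem to the strongly connected components of the directed graph of $W$. On one component, it suffices to consider scalings whose objective value is at most $\|W\|$. Every block of the scaled symmetric part then has norm at most $\|W\|$, because the diagonal blocks vanish. This gives $\theta_i/\theta_j\le3\|W\|/\|W_{ij}\|$ whenever $W_{ij}\ne0$.

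After normalization, the weights therefore lie between bounds of polynomial bit length, and the ellipsoid method computes $\alpha_{\rm mod}$ to any additive accuracy in polynomial time. By the Converse Theorem, this distinguishes $\alpha_*\ge1$ from $\alpha_*\le1/(4n)$. When every $d_i\ge2$, it distinguishes $\alpha_*\ge1$ from $\alpha_*\le c/\log n$.

### B. Limitations

*Subsystem class.* The necessary rate covers all subsystems of a given rate in fixed metrics. A narrower family, such as a specific proportional-integral architecture, may need less.

*Constants.* They are not optimized, and the extremal couplings have widely separated time scales.

*Remaining gaps.* The planar hardness result uses a stronger assumption than $\mathrm P\ne\mathrm{NP}$. We do not determine the sharp order for nonlinear couplings of higher-dimensional subsystems.

## VI. Example 1: Couplings that attain the bounds

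Take the test with pairs $(e_i,e_j)$ and $(e_i+e_j,e_i-e_j)$ for all $i<j\le k$, and let $\eta=k^{-2}$. The matrix $I/k$ is $0$-feasible, so $\alpha_{\rm mod}\ge1/2$ by (a). The Converse Theorem then gives $\alpha_*>0$.

An $\eta$-feasible matrix has diagonal entries at most $1/k+\eta$ and off-diagonal entries of modulus at most $\eta$. Hence $\|X\|\le2/k$.

*Scalar subsystems.* Take $k=3$ and $V=I$. No $\eta$-feasible matrix has rank one, $M$ is an absolute constant, and $n=15L$. Part (c) gives $\alpha_*\le C/n$.

*Arbitrary dimensions.* Take $k=4R$, an $R$-spread matrix $V$, and $L=kM$. Then $n\le k^C$, and part (d) gives $\alpha_*\le C/\log k$.

Adding uncoupled subsystems changes neither rate, so these families cover all large $n$. For bounded $n$, any nonzero symmetric coupling has ratio one, which suffices after decreasing $c$. This proves the Sharpness Theorem. ∎

## VII. Example 2: Couplings that encode satisfiability

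### A. Scalar subsystems

Positive one-in-three satisfiability asks for an assignment that makes exactly one variable true in each of a list of triples. It is NP-complete [20].

Use one coordinate for each variable and an extra coordinate $0$, giving $k$ coordinates in total. The test contains $(e_i+e_0,e_i-e_0)$ for each variable and $(e_0,e_0+e_i+e_j+e_l)$ for each triple. Put $\eta=1/(100k)$ and $V=I$.

A satisfying assignment gives a solution with $\gamma_0=1$, with $\gamma_i=1$ on true variables and $\gamma_i=-1$ on false ones.

Conversely, suppose that $\gamma\gamma^T$ is $\eta$-feasible. Then $|\gamma_i^2-1/k|\le2\eta$, so $\sqrt k|\gamma_i|\in[0.98,1.02]$ for all $i$. Declare $i$ true when $\gamma_i\gamma_0>0$. A violated triple would give

$$|\gamma_0(\gamma_0+\gamma_i+\gamma_j+\gamma_l)|\ge0.98\cdot1.92/k>\eta.$$

So the assignment is satisfying.

By (b) and (c), $\alpha_*(2W)\ge1$ for satisfiable instances, and $\alpha_*(2W)\le4M/L$ otherwise. Choose $L=(4M(p+2q))^{\lceil1/\delta\rceil}$. Then $n$ is polynomial in the input size, and

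$$4M/L=4M(p+2q)/n\le n^{-(1-\delta)}.$$

This proves part 1 of the Optimality Theorem. ∎

In this reduction, the couplings with small necessary rate come from the unsatisfiable instances. Suppose that every scalar coupling with $\alpha_*\le n^{-(1-\delta)}$ had a sound certificate of $\alpha_*<1$ that is polynomial in size and checkable in polynomial time. Then $\mathrm{NP}=\mathrm{coNP}$. The obstruction therefore also applies to learned certificates, however long they are trained.

### B. Planar subsystems

A *projection game* consists of a simple bipartite graph, label sets for its two sides, and a map $\phi_{uw}$ from left labels to right labels on each edge $(u,w)$. Its *value* is the largest fraction of edges for which one labeling can make $\phi_{uw}$ send the label of $u$ to the label of $w$.

We use the following consequence of the PCP theorem and parallel repetition [21], [22]. Given a 3SAT formula of size $s$ and an integer $t$, one can construct in time $s^{O(t)}$ a left-regular projection game with $7^t$ left labels. Its value is $1$ if the formula is satisfiable, and at most $2^{-c_1t}$ otherwise. Here $c_1\in(0,1)$ is absolute.

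Appendix F converts this game into a test with $7^t\le k\le s^{O(t)}$ and $q,1/\eta\le s^{O(t)}$. In the satisfiable case the test has a $0$-feasible matrix of rank one. Otherwise every $\eta$-feasible matrix has $\|X\|\le3\cdot2^{-c_1t}$.

Take $R=\lfloor2^{c_1t}/6\rfloor$, sample an $R$-spread $V$, and put $L=kM$. Then $n\le s^{O(t)}$. By (b) and (d), the two cases give $\alpha_*(2W)\ge1$ and $\alpha_*(2W)\le C/t$, respectively.

Choose $t=\lceil(\log s)^b\rceil$ with $b/(b+1)>1-\delta$. Then $\log n=O((\log s)^{b+1})$, so $C/t\le(\log n)^{-(1-\delta)}$ for large $s$. The reduction is randomized and runs in quasi-polynomial time. This proves part 2. ∎

## VIII. Concluding Remarks

Modular metrics can demand more self-feedback than stability needs. The worst-case factor is logarithmic when the subsystems can rotate and linear when they are scalar. Under the stated complexity assumptions, no efficient method improves the exponent in either case. Better worst-case guarantees must therefore use more information, such as the coupling graph or the structure of the policies.

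## IX. Appendix

### A. Metrics chosen before the policy

Call $A$ a *damping* if it is block diagonal and $\operatorname{sym}A\preceq0$. Apply the contraction inequality at $z=0$ to the subsystems $f=(A-\alpha I)z$. With $P(t)=P(0,t)$, it reads

$$\dot P+2\operatorname{sym}\big(P(W-\alpha I+A)\big)\preceq0.$$

Take $A=-\lambda uu^T$ with $u$ in one block, and let $\lambda\to\infty$. Then $\operatorname{sym}(Puu^T)\succeq0$, which forces $Pu$ to be parallel to $u$. Thus $P(t)=\operatorname{diag}(p_i(t)I_{d_i})$.

Now set $A=0$, average over $[0,t]$, and let $t\to\infty$ along a subsequence. The limit $\bar P\succ0$ has the same form and satisfies $\operatorname{sym}(\bar PW)\preceq\alpha\bar P$. ∎

### B. A common norm

The definitions of $\alpha_*$ and $\alpha_{\rm mod}$ make sense for any block matrix $W$. Adding a block-diagonal matrix $B$ changes either rate by at most $\|B\|$, since $B$ can be absorbed into the subsystems and commutes with $\Theta$.

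If $z,z'$ solve (1) with subsystems of rate $\alpha$, the mean value formula shows that $x=e^{\alpha t}(z-z')$ solves

$$\dot x=(W+A(t))x \tag{4}$$

for a bounded measurable damping $A(t)$. A uniform bound $|x(t)|\le\kappa e^{\epsilon t}|x(0)|$ for (4) therefore implies $\alpha_*\le\epsilon$.

A vector $y$ *supports* a norm $N$ at $x$ if $y^Tx=N(x)$ and $y^Tx'\le N(x')$ for all $x'$.

**Lemma.** *For any block matrix $W$ and any $\alpha>\alpha_*(W)$, there is a norm $N$ with the following properties.*

- *(N1) $N(\Pi x)\le N(x)$ for every block-diagonal orthogonal projection $\Pi$.*
- *(N2) $N$ is invariant under $SO(d_1)\times\dots\times SO(d_n)$.*
- *(N3) If $y$ supports $N$ at $x$, then $y^TWx\le\alpha N(x)$.*

**Proof.** Let $\Phi_A(t)$ be the transition matrix of (4) for piecewise constant $A$. The matrices $\Phi_A(1)$ have norm at most $e^{\|W\|}$.

Fix $\alpha'\in(\alpha_*,\alpha)$. A product of $j$ of these matrices is the monodromy matrix of (4) for a $j$-periodic damping. The linear subsystems $(A(t)-\alpha'I)z$ have rate $\alpha'$, so this product has spectral radius at most $e^{\alpha'j}$.

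The Berger–Wang theorem [13] states that, for a bounded set of matrices, the largest norms and the largest spectral radii of products have the same exponential growth rate. Consequently

$$N(x)=\sup_{t\ge0,\ A}e^{-\alpha t}|\Phi_A(t)x|$$

is finite. It is a norm, and $N(e^{t(W+A)}x)\le e^{\alpha t}N(x)$ for every constant damping $A$.

Substituting $A=B/t$ and letting $t\to0$ gives $N(e^Bx)\le N(x)$ for every damping $B$. The choice $B=-\lambda(I-\Pi)$ with $\lambda\to\infty$ gives (N1). Skew-symmetric $B$ gives (N2). Finally, $y^Te^{tW}x\le e^{\alpha t}N(x)$, with equality at $t=0$. Differentiating gives (N3). ∎

### C. Proof of the Converse Theorem

Fix $\alpha>\alpha_*(W)\ge0$ and take the norm $N$ from the Lemma. It suffices to prove each bound with $\alpha$ in place of $\alpha_*$.

*1) Arbitrary dimensions.* On block $i$, the norm equals $\theta_i|x_i|$ for some $\theta_i>0$. This is automatic if $d_i=1$ and follows from (N2) otherwise. Change coordinates by $\Theta$, so that every $\theta_i$ becomes $1$, and keep the name $W$ for the rescaled coupling.

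Take unit vectors $u$ and $v$ in distinct blocks $i$ and $j$. Let $\Pi$ be the orthogonal projection onto their span, with coordinates $x=\xi_1u+\xi_2v$. Then

$$\Pi Wx=(a\xi_2,\ b\xi_1),\qquad a=u^TW_{ij}v,\quad b=v^TW_{ji}u.$$

By (N1), a vector in this plane that supports the restricted norm also supports $N$. So (N3) gives $y^T\Pi Wx\le\alpha\,y^Tx$ for every outward normal $y$ at a boundary point $x$ of the restricted unit ball.

Integrate this inequality along the boundary from $(1,0)$ to $(0,1)$, where the outward normal element is $(d\xi_2,-d\xi_1)$:

$$\frac{a+b}{2}=\int(a\xi_2\,d\xi_2-b\xi_1\,d\xi_1)\le\alpha\int(\xi_1\,d\xi_2-\xi_2\,d\xi_1)\le2\alpha.$$

The last integral is twice the area of the part of the ball in the first quadrant. By (N1), that part lies in $[0,1]^2$.

Since $u,v$ were arbitrary, every block of $\operatorname{sym}W$ has norm at most $2\alpha$. Each block row has at most $\Delta$ nonzero blocks, so $\lambda_{\max}(\operatorname{sym}W)\le2\Delta\alpha$.

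*2) Dimensions at least two.* We use the following theorem [15]. For a loopless graph of chromatic number at most $\chi$, with $\chi\ge2$, real edge weights $B_{\mu\nu}$ and unit vectors $v_\mu$,

$$\sum_{\text{edges}}B_{\mu\nu}\langle v_\mu,v_\nu\rangle\le K_\chi\max_{\varepsilon_\mu=\pm1}\sum_{\text{edges}}B_{\mu\nu}\varepsilon_\mu\varepsilon_\nu,\qquad K_\chi\le C\log\chi. \tag{5}$$

For $\chi=2$ this is Grothendieck's inequality, with $K_2=K_G$.

Put $\beta=\alpha_{\rm mod}(W)$. As $P$ ranges over the positive block scalings, the matrices $\operatorname{sym}(P(W-\beta I))$ form a convex cone that contains no negative definite matrix. Separating it from the negative definite cone gives a nonzero $\Sigma\succeq0$ with

$$\operatorname{tr}(W\Sigma)_{ii}\ge\beta\operatorname{tr}\Sigma_{ii}\quad\text{for every block }i. \tag{6}$$

Index the scalar coordinates by $\mu,\nu$. Write $\Sigma_{\mu\nu}=r_\mu r_\nu\langle v_\mu,v_\nu\rangle$ with unit vectors $v_\mu$ and $r_\mu=\sqrt{\Sigma_{\mu\mu}}$. Let $r_{(i)}$ denote the component of $r$ in block $i$.

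Since $d_i\ge2$, rotations act transitively on the spheres of each block. Thus $N(x)$ depends only on the lengths $|x_i|$, and every block-diagonal orthogonal matrix preserves $N$.

Take a vector supporting $N$ at $r$, and average it over the block-diagonal orthogonal matrices that fix $r$. The result $y$ still supports $N$ at $r$ and has the form $y_{(i)}=\lambda_ir_{(i)}$. By (N1),

$$y^T(r-r_{(i)})\le N(r)=y^Tr,$$

so we may take $\lambda_i\ge0$.

Put $B_{\mu\nu}=y_\mu W_{\mu\nu}r_\nu$. By (6),

$$\sum_{\mu,\nu}B_{\mu\nu}\langle v_\mu,v_\nu\rangle=\sum_i\lambda_i\operatorname{tr}(W\Sigma)_{ii}\ge\beta\sum_i\lambda_i|r_{(i)}|^2=\beta N(r).$$

For any signs $\varepsilon_\mu$, the vector $(\varepsilon_\mu y_\mu)$ supports $N$ at $(\varepsilon_\mu r_\mu)$. Hence (N3) gives

$$\sum_{\mu,\nu}B_{\mu\nu}\varepsilon_\mu\varepsilon_\nu\le\alpha N(r).$$

A weight $B_{\mu\nu}$ is nonzero only if its coordinates belong to adjacent subsystems. These pairs form a $\chi$-colorable graph, so (5) yields $\beta\le K_\chi\alpha$. ∎

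*3) Nonlinear couplings.* In the Lemma, replace $W$ by $Dw(\zeta(t))$ and let both $\zeta$ and $A$ be piecewise constant. To bound the spectral radius for periodic data, choose a smooth periodic $\tilde\zeta$ that agrees with $\zeta$ outside a set of small measure. The subsystems

$$f(z,t)=(A(t)-\alpha'I)(z-\tilde\zeta)+\dot{\tilde\zeta}-w(\tilde\zeta)$$

have rate $\alpha'$ and make $\tilde\zeta$ a solution. Stability implies that the variational equation along $\tilde\zeta$ decays. Since $Dw$ is bounded, the resulting spectral radius bound passes to $\zeta$ as the exceptional set shrinks.

The Lemma now gives one norm $N$ satisfying (N3) for every $Dw(z)$. Again $\alpha_*\ge0$, because these Jacobians have trace zero. The scaling in part 1 depends only on $N$, so it works for all $z$. ∎

### D. Spread matrices

We use the empirical method of [18]. The Gaussian estimates below can be found in [19].

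Let $\xi,\xi_1,\dots,\xi_p$ be independent standard Gaussian vectors in $\mathbb R^k$. For $\Gamma=(\gamma_1,\dots,\gamma_R)$, put

$$F(\Gamma)=\mathbb E\max_j|\xi^T\gamma_j|,\qquad F_p(\Gamma)=\frac1p\sum_{g=1}^p\max_j|\xi_g^T\gamma_j|.$$

Then $F$ is a norm on $\mathbb R^{kR}$ and $F_p$ is a seminorm. Also $\max_j|\gamma_j|\le\sqrt{\pi/2}\,F(\Gamma)$.

If $F(\Gamma)=1$, then $F_p(\Gamma)$ is a $\sqrt{\pi/(2p)}$-Lipschitz function of the Gaussian sample. By Gaussian concentration, it lies in $[0.9,1.1]$ except with probability $2e^{-cp}$.

The unit sphere of $F$ has a $0.1$-net with at most $21^{kR}$ points. Take $p=\lceil Ck^2\rceil$. With probability at least $0.95$, the estimate holds on the entire net. On the sphere it then gives

$$\sup F_p\le1.1/0.9,\qquad\inf F_p\ge0.9-0.11/0.9>3/4.$$

Let $V$ have rows $3\xi_g^T/(2\sqrt p)$. With probability at least $0.95$, its singular values lie in $[1.2,1.8]$. On both events, Cauchy–Schwarz and Sudakov's inequality give

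$$\Big(\sum_g\max_j(V\gamma_j)_g^2\Big)^{1/2}\ge\tfrac32F_p(\Gamma)\ge F(\Gamma)\ge c\sqrt{\log R}\,\min_{j\ne l}|\gamma_j-\gamma_l|.$$

Round $V$ to a rational matrix within Frobenius distance $0.1$. This preserves (2) and changes the left side by at most $0.1\max_j|\gamma_j|\le F(\Gamma)/2$. Thus (3) holds with an absolute constant $c_0$, and the sampling succeeds with probability at least $0.9$. ∎

### E. Proof of the Composition Theorem

We have $\|E\|\le M$, so the deleted diagonal blocks have norm at most $M/L\le1/2$. By Appendix B, it suffices to prove the following for $W^0$: the lower bound $1$ in (a) and (b), the upper bound $M/L$ in (c), and the upper bound $\max(M/L,C/\log R)$ in (d).

*1) Parts (a) and (b).* Let $X$ be $0$-feasible and put $\Sigma=H^TUXU^TH\ne0$. Since $EU=U$,

$$W^0\Sigma=\Sigma+KH^TSUXU^TH.$$

Each diagonal entry of $SUXU^T$ is either zero or $\pm\sigma^2a_\ell^TXb_\ell=0$. Hence $\operatorname{tr}(\Theta^2W^0\Sigma)=\operatorname{tr}(\Theta^2\Sigma)$ for every block scaling $\Theta$. Testing $\operatorname{sym}(\Theta W^0\Theta^{-1})$ against $\Theta\Sigma\Theta$ proves (a).

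If $X=\gamma\gamma^T$, put $m=U\gamma$ and $x=H^Tm$. At most one channel of each pair is nonzero, so $Sm$ vanishes on the support of $m$. Let $\Pi$ project onto the groups in that support. Then $\Pi x=x$ and $\Pi W^0x=x$.

For $\alpha>\alpha_*(W^0)$, take the norm of the Lemma and a vector $y$ supporting it at $x$. By (N1), $\Pi y$ also supports it at $x$. Then (N3) gives $N(x)=(\Pi y)^TW^0x\le\alpha N(x)$, which proves (b).

*2) A window of growth.* For (c) and (d), suppose that $M/L\le\epsilon<\alpha_*(W^0)$, and put $\tau=1/(100ML)$. Some solution of (4), with $W^0$ in place of $W$, has

$$|x(0)|=1,\qquad|x(\tau)|>e^{\epsilon\tau}.$$

Otherwise, iterating over consecutive windows would give $\alpha_*(W^0)\le\epsilon$.

Write $m=Hx=U\gamma+e$, where $e=(I-\Pi_U)m$. For each group, define its energy and dissipation by

$$\rho_g=\sum_{i\in g}|x_i|^2\ge m_g^2,\qquad D_g=-\sum_{i\in g}x_i^TA_ix_i\ge0.$$

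With $D=\sum_gD_g$, we have

$$\tfrac12\dot\rho_g=m_g\big((KS+E)m\big)_g-D_g, \tag{7}$$

$$\tfrac12\tfrac{d}{dt}|x|^2=|m|^2-M|e|^2-D. \tag{8}$$

In particular, $|\gamma|^2\le|m|^2\le|x|^2\le e^{2\tau}\le2$ on $[0,\tau]$.

Let $\langle\cdot\rangle$ denote the average over this window. Put $T=\langle|m|^2\rangle$ and $G=\langle\gamma\gamma^T\rangle$. The average of (8) exceeds $\epsilon$, so

$$T>\epsilon\ge M/L,\qquad\langle|e|^2\rangle\le T/M,\qquad\langle D\rangle\le2. \tag{9}$$

Since $5|\gamma|^2\ge|m|^2-|e|^2$, we also have $\operatorname{tr}G\ge T/10$.

*3) The fast pairs enforce the test.* Averaging (7) for the first channel of pair $\ell$ gives

$$|\langle m_\ell m_{\ell'}\rangle|\le\frac{1/\tau+2M+2}{K}\le\frac1L\le\frac TM.$$

The products $m_\ell m_{\ell'}$ and $(U\gamma)_\ell(U\gamma)_{\ell'}$ differ by at most $2|m||e|$. Hence

$$\sigma^2|a_\ell^TGb_\ell|\le\frac TM+\frac{2T}{\sqrt M}\le\frac{3T}{\sqrt M}.$$

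By the choice of $\sigma$ and $M$,

$$|a_\ell^TGb_\ell|\le\eta T/40. \tag{10}$$

Thus $G/\operatorname{tr}G$ is $\eta$-feasible.

*4) Part (c).* Let $u$ be the part of $x$ in the reference groups. It satisfies $\dot u=A^{\rm ref}(t)u+h$, where $A^{\rm ref}$ is diagonal and nonpositive and $|h|\le\sqrt2M$. Let $v$ solve the same equation with $h=0$ and $v(0)=u(0)$. Then $|u-v|\le\sqrt2M\tau$ on the window.

Each $v_i(t)$ is $u_i(0)$ times a number $\lambda\in[0,1]$, and $(1-\lambda)^2\le1-\lambda^2$. Therefore

$$|v(t)-u(0)|^2\le|u(0)|^2-|v(t)|^2.$$

By (7) and (9), $|u(0)|^2-|u(t)|^2\le2\tau(2M+2)\le8M\tau$. Also $|u(t)|^2-|v(t)|^2\le4M\tau$. Combining these estimates gives

$$|u(t)-u(0)|^2\le24M\tau+4M^2\tau^2\le1/L\le T/M.$$

The reference part $m^{\rm ref}=V\gamma+e^{\rm ref}$ of $m$ changes by no more than $u$ does. Put $\bar\gamma=\langle\gamma\rangle$. Since the mean minimizes the mean squared distance, (2) and (9) give

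$$\langle|\gamma-\bar\gamma|^2\rangle\le\langle|V\gamma-m^{\rm ref}(0)|^2\rangle\le4T/M.$$

So $G-\bar\gamma\bar\gamma^T$ is positive semidefinite with trace at most $4T/M$. Together with (10), this yields

$$|\bar\gamma|^2\ge\frac T{20},\qquad|(a_\ell^T\bar\gamma)(b_\ell^T\bar\gamma)|\le\frac{\eta T}{40}+\frac{4kT}{M}\le\frac{\eta T}{20}.$$

The rank-one matrix $\bar\gamma\bar\gamma^T/|\bar\gamma|^2$ is therefore $\eta$-feasible, contrary to the hypothesis. Hence $\alpha_*(W^0)\le M/L$.

*5) Part (d).* The reference groups have no fast coupling. Integrating (7) and summing over them gives

$$\sum_{g\le p}\sup_{t\le\tau}m_g(t)^2\le1+2\int_0^\tau|m|\,|Em|\,dt\le1+4M\tau\le2. \tag{11}$$

By the hypothesis and step 3, $\|G\|\le\operatorname{tr}G/(2R)$. For any subspace $Y$ of dimension less than $R$,

$$\big\langle\operatorname{dist}(\gamma,Y)^2-2R|e|^2\big\rangle\ge\frac{\operatorname{tr}G}{2}-\frac{2RT}{M}\ge\frac T{40}.$$

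At some time the integrand is at least $T/40$. At that time $\operatorname{dist}(\gamma,Y)^2\ge T/40$, and $|e|^2\le1/R$ because $|\gamma|^2\le2$.

Choose times $t_1,\dots,t_R$ successively in this way, each time taking $Y$ to be the span of the previously selected values of $\gamma$. The vectors $\gamma_j=\gamma(t_j)$ have pairwise squared distances at least $T/40$, and $\sum_j|e(t_j)|^2\le1$. By (3) and (11),

$$\frac{c_0T\log R}{40}\le\sum_{g\le p}\max_j(V\gamma_j)_g^2\le2\sum_{g\le p}\sup_tm_g(t)^2+2\sum_j|e(t_j)|^2\le6.$$

Thus $\epsilon<T\le C/\log R$ for every $\epsilon$ allowed in step 2. This proves (d). ∎

### F. From a projection game to a test

Let $\mathcal U$ be the set of left vertices and $\mathcal L$ their label set. Use coordinates $(u,l)\in\mathcal U\times\mathcal L$, so that $k=|\mathcal U||\mathcal L|$. For $B\subseteq\mathcal L$, let $\mathbf 1_{u,B}$ be the indicator of $\{u\}\times B$.

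The test contains the pairs $(e_{u,l},e_{u,l'})$ for $l\ne l'$. For distinct $u,u'$, it also contains

$$(\mathbf 1_{u,B}+\mathbf 1_{u',B'},\ \mathbf 1_{u,B}-\mathbf 1_{u',B'})$$

in each of two cases:

- $B=B'=\mathcal L$;
- $B=\phi_{uw}^{-1}(j)$ and $B'=\phi_{u'w}^{-1}(j)$, for a common neighbor $w$ and a right label $j$.

If a labeling satisfies every edge, the indicator of its left labels solves all these equations. This gives a $0$-feasible matrix of rank one.

Now suppose that the value is at most $\omega=2^{-c_1t}$. Put $\eta=\omega/(4k^3)$ and let $X$ be $\eta$-feasible. Let $p_u(B)$ be the sum of the diagonal entries of $X$ on $\{u\}\times B$. The first family of pairs gives

$$|\mathbf 1_{u,B}^TX\mathbf 1_{u,B}-p_u(B)|\le k^2\eta.$$

In both cases above, it follows that

$$|p_u(B)-p_{u'}(B')|\le\eta':=3k^2\eta<1/|\mathcal U|.$$

Since $\sum_up_u(\mathcal L)=1$, we obtain $0<p_u(\mathcal L)\le2/|\mathcal U|$.

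Give each $u$ a label whose diagonal entry is largest, and call this entry $\mu_u$. For each right vertex $w$, fix a neighbor $u_0$ and choose the label $j$ with probability $p_{u_0}(\phi_{u_0w}^{-1}(j))/p_{u_0}(\mathcal L)$. An edge $(u,w)$ is then satisfied with probability at least $(\mu_u-\eta')|\mathcal U|/2$. By left-regularity,

$$\omega\ge\tfrac12\sum_u(\mu_u-\eta').$$

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Therefore

$$\|X\|\le\sum_u(\mu_u+|\mathcal L|\eta)\le2\omega+3k^3\eta+k\eta\le3\omega.$$

This is the bound used in Section VII-B. ∎
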